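# Near-Linear Time Local Polynomial Estimation with a Strictly Convex Planar Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Du (2018) compute exact local polynomial estimates in near-linear time when the smoothing window is an axis-parallel box. We study how far the shape of the window can be relaxed, in the plane and at a fixed bandwidth. We show that a symmetric convex window admits a summation scheme of near-linear cost whenever its corners account for all the turning of its boundary and their angles eventually satisfy $\theta_{t+1}\le\theta_t^{\gamma}$ for some $\gamma>1$. Given unit-cost membership and support queries to the window, the estimates are computed in near-linear expected time on a real RAM. The class contains explicit *strictly convex* windows, some arbitrarily close to the disc. For two-layer partial-sum schemes with bounded coefficients, which include the algorithm of Wang, Wu and Du, we prove that the first condition is necessary and that $\gamma$ cannot be replaced by any sequence decreasing to $1$.

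## 1. Introduction

Local polynomial regression (Fan and Gijbels 1996) is a standard tool for estimating a function $m_0$ from observations

$$Y_i=m_0(X_i)+\xi_i,\qquad i=1,\dots,n.$$

At each of $s$ testing points, it fits a polynomial to the observations in a window around that point. Direct computation takes time proportional to $ns$, which is too slow for large samples.

Wang, Wu and Du (2018) reduce this to $O((n+s)\log^d n)$ in $\mathbb R^d$. To do so they replace the customary Euclidean ball by a cube, and they expect other windows to need quite different techniques. Langrené and Warin (2021) treat many more kernels, but the compactly supported ones still have rectangular support.

Two kinds of planar window are well understood through work on range searching. Polygons reduce to dominance sums (Bentley 1980), and more generally every relation defined by boundedly many linear inequalities has a near-linear representation (Cardinal and Yuditsky 2025). For the disc with $s=n$, the cost of summing through precomputed subsets is $n^{4/3}$ up to logarithmic factors. The upper bound is due to Katz and Sharir (1997) and the lower bound to Cardinal and Yuditsky (2025). This suggests that speed comes from flat sides.

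**Question 1.** *Can exact local polynomial estimates be computed in $O((n+s)\,\mathrm{poly}\log n)$ time, on all inputs, for a convex window whose boundary contains no line segment?*

We show that they can, given unit-cost access to the window. One such window is the unit ball of the planar norm

$$\|v\|_*=\sum_{t\ge1}2^{-2^t}\,|v_1\cos t+v_2\sin t|.\tag{1}$$

Theorem 1 covers every symmetric convex planar window whose boundary turns only at corners, provided the corner angles eventually satisfy $\theta_{t+1}\le\theta_t^\gamma$ with $\gamma>1$. The positions of the corners are arbitrary. Theorem 2 shows, for partial-sum schemes with bounded coefficients, that the first hypothesis is necessary and that the decay rate in the second is sharp.

Truncating (1) does not prove the result. The estimates must be exact, and the problem is invariant under affine maps, so an input can magnify any arc of the boundary, however flat. The tangent directions of the window form a Cantor-like set, and a recursion that follows them could copy every point into both branches at every level. Our main step is an entropy inequality that limits this copying to a polylogarithmic factor in total.

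The closest results in spirit concern unit distances. Matoušek (2011) and Alon, Bucić and Sauermann (2025) prove that a typical norm, in the sense of Baire category, allows only a near-linear number of them. Typical norms do not answer Question 1 by partial sums. They are smooth (Klee 1959), so Theorem 2 gives them a polynomially superlinear lower bound. The slopes $2^{-2^t}$ are also singled out in recent work on planar maximal operators (arXiv:2612.28006). We know of no earlier near-linear bound for range sums over translates of a strictly convex body.

## 2. Local polynomial regression with a convex window

A *window* $B$ is the unit ball of a norm on $\mathbb R^2$. We use the box kernel in this norm with a common bandwidth for all testing points, and we rescale so that the neighborhood of $z$ is $z+B$. The estimate of degree $k$ at $z$ is the value at $z$ of

$$\arg\min_{\deg g\le k}\ \sum_{i:\,X_i-z\in B}\big(Y_i-g(X_i)\big)^2,$$

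whenever the minimizer is unique. Logarithms are to base 2, and $n\ge2$. Implied constants may depend on $B$ and $k$.

**Partial-sum schemes.** Let $M$ be the $s\times n$ matrix with entries $M_{ji}=\mathbb I[X_i-z_j\in B]$. A *scheme* is a factorization $M=AV$ in which all entries of $A$ and $V$ lie in $[-1,1]$. The rows of $V$ describe stored sums, and the rows of $A$ combine them into window sums. The *cost* is the total number of nonzero entries of $A$ and $V$. A scheme is *subtraction-free* if no entry is negative. It may depend arbitrarily on the training and testing points. A binary indexed tree queried by inclusion–exclusion is a scheme with entries $0,\pm1$.

**Access to the window.** Running times refer to a real RAM with random choices and two unit-cost queries. A *membership query* decides whether a point lies in $B$. A *support query* takes a direction and returns a boundary point with that outer normal, together with its two one-sided tangents.

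**Corners.** A *corner* is a boundary point with more than one outer unit normal. Its *angle* is the length of its arc of normals. List the angles as $\theta_1\ge\theta_2\ge\cdots$, one for each antipodal pair of corners. Then $\sum_t\theta_t\le\pi$. We consider two conditions.

- **(A1)** $\sum_t\theta_t=\pi$.
- **(A2)** There is $\gamma>1$ such that $\theta_{t+1}\le\theta_t^\gamma$ for all sufficiently large $t$.

Polygons satisfy both, the second vacuously.

**Theorem 1.** *Let $B$ satisfy (A1) and (A2). Every input with $n$ training points and $s$ testing points has a subtraction-free scheme of cost $O((n+s)\log^{12}n)$. With unit-cost membership and support queries, the scheme and all $s$ exact estimates can be computed in expected time $O((n+s)\log^{12}n)$.*

**Theorem 2.** *Each bound below holds for infinitely many $n$, on some input with $s\le2n$.*

1. *If $B$ violates (A1), then every scheme costs $\Omega(n^{7/6})$, and every subtraction-free scheme costs $\Omega(n^{4/3})$.*
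2. *For every sequence $\gamma_t\downarrow1$ there is a window satisfying (A1) and $\theta_{t+1}\le\theta_t^{\gamma_t}$ for all large $t$, for which every scheme costs at least $n\,2^{(1/2-o(1))\sqrt{\log n}}$. Subtraction-free schemes cost at least $n\,2^{(1-o(1))\sqrt{\log n}}$.*

**Example 1.** The norm (1) is strictly convex and satisfies (A1) and (A2). The same holds for $\|\cdot\|_0+\varepsilon\|\cdot\|_*$, for every polygonal norm $\|\cdot\|_0$ and every $\varepsilon>0$. Hence every window is a limit of strictly convex windows covered by Theorem 1.

To see this, write the norm as $\sum_t|\langle v,w_t\rangle|$. Here the $w_t$ are pairwise nonparallel, their directions are dense, and $|w_{t+1}|=O(|w_t|^2)$. For any two nonparallel vectors, some $\langle\cdot,w_t\rangle$ takes opposite signs on them. This makes the triangle inequality strict.

The norm is the support function of the polar body $Z=\sum_t[-w_t,w_t]$. The corners of $B$ correspond to the sides of $Z$, and there are two sides of length $2|w_t|$ for each $t$. The angle of a corner is the angle that its side subtends at the origin. Radial projection from $\partial Z$ to the circle is bi-Lipschitz, so these angles are comparable to $|w_t|$. This gives (A2) with $\gamma=3/2$. By Cauchy's formula, $Z$ has perimeter $4\sum_t|w_t|$. Its sides therefore cover almost all of $\partial Z$, which gives (A1).

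## 3. Our method

This section proves Theorem 1. We reduce to one arc of the boundary and give a recursive algorithm for it. We then bound the total size of the recursive calls.

### 3.1. Sufficient statistics and bicliques

As Wang, Wu and Du observe, the normal equations at $z$ are determined by a constant number of window sums. These are the sums of the monomials in $X_i$ of degree at most $2k$, and of $Y_i$ times the monomials of degree at most $k$.

A *biclique* is a product $P'\times Z'$ of a set of training points and a set of testing points. Its *size* is $|P'|+|Z'|$. Suppose that the pairs $(p,z)$ with $p-z\in B$ are partitioned into bicliques. Storing one sum for each biclique gives a subtraction-free scheme whose cost is the total size. All the estimates then follow in time proportional to that cost plus $n+s$.

We process the testing points in batches of at most $n$. Let $S$ consist of the training points and one batch, and put $N=|S|\le2n$. Coincident points count as different elements. It suffices to find a biclique partition of total size $O(N\log^{12}N)$ in the same expected time.

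### 3.2. Polygons: a warm-up

A *comparison* is a condition $\alpha(p)\le\beta(z)$ or $\alpha(p)<\beta(z)$, where the numbers $\alpha(p)$ and $\beta(z)$ are known. We use the standard divide-and-conquer bound for dominance (Bentley 1980; see also Cardinal and Yuditsky 2025, Theorem 6).

**Lemma 1.** *Among $m\le N$ points, the pairs $(p,z)$ that satisfy four given comparisons can be partitioned into bicliques of total size $O(m\log^4N)$, in time $O(m\log^4N)$.*

Vertical lines through the vertices cut a fixed convex polygon into finitely many trapezoids and vertical segments. Membership of $p-z$ in each piece is expressed by four comparisons. So Lemma 1 handles polygons.

### 3.3. Reduction to a cap

Cut $\partial B$ at support points for 16 equally spaced directions, and at finitely many of the largest corners. Then $B$ is the disjoint union of an inscribed polygon and finitely many caps. After a rigid motion, each cap has the form

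$$\{(u,v):u\in I_0,\ \phi(u)\le v<0\}.$$

Here $I_0$ is an open interval, and $\phi$ is convex, vanishes at the ends of $I_0$, and has slopes in $[-\frac12,\frac12]$. We fix one cap from now on.

A corner $c\in I_0$ has *jump* $\phi'_+(c)-\phi'_-(c)$, which lies between its angle and $5/4$ times its angle. A cap contains no two antipodal corners. After decreasing $\gamma$ and cutting at enough corners, we may therefore assume that $1<\gamma\le2$, that the jumps are distinct and at most $1/8$, and that

$$\delta'\le\min(\delta^\gamma,\delta/2)\quad\text{for any two jumps }\delta'<\delta.\tag{2}$$

For an open interval $I=(u,u')\subseteq I_0$, let $W(I)=[\phi'_+(u),\phi'_-(u')]$ be its range of slopes. By (A1), almost every slope in $W(I)$ is a supporting slope at a corner in $I$. Together with (2), this gives

$$|W(I)|=\text{sum of the jumps in }I\ \le\ 2\cdot(\text{largest jump in }I).\tag{3}$$

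### 3.4. Pruning by chains

Write $f_\lambda(x,y)=y-\lambda x$. The *slope of a pair* of points with different abscissae is the slope of the line through them. A pair is *active for $I$* if its slope lies in the interior of $W(I)$. A *chain for $I$* is a list of points along which $f_\lambda$ is nondecreasing for every $\lambda\in W(I)$. An *$I$-pair* is a training–testing pair $(p,z)$ such that $p-z$ lies in the cap and has its abscissa in $I$.

**Lemma 2.** *In time $O(|S'|\log^4N)$, any set $S'\subseteq S$ can be split into a chain $C$ for $I$ and a set that is perfectly matched by active pairs. In the same time, the $I$-pairs in $S'$ with at least one member in $C$ can be partitioned into bicliques of total size $O(|S'|\log^4N)$.*

*Proof.* Let $W(I)=[\lambda_-,\lambda_+]$. Sort $S'$ lexicographically by $(f_{\lambda_-},f_{\lambda_+})$. The active pairs are exactly the strict inversions of $f_{\lambda_+}$ in this list. Scan the list with a stack. If the next point forms a strict inversion with the top of the stack, pop the top and match the two points. Otherwise push the new point. Both $f_{\lambda_-}$ and $f_{\lambda_+}$ are nondecreasing along the final stack, so it is a chain.

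Extend $\phi|_I$ to a convex function $\phi_I$ on $\mathbb R$ by rays of slopes $\lambda_-$ and $\lambda_+$. Put $g(u,v)=v-\phi_I(u)$. Every chord of $\phi_I$ has its slope in $W(I)$. Hence, for any two vectors $w$ and $w'$,

$$g(w')-g(w)=f_\lambda(w'-w)\quad\text{for some }\lambda\in W(I).$$

So $g(p-z)$ is monotone when one of $p,z$ moves along $C$ and the other is fixed.

The test $g(u,v)\ge0$ takes constant time. It is linear when $u\notin I$, and otherwise it holds exactly when $v\ge0$ or $(u,v)\in B$. One binary search in $C$ for each $z$ therefore turns the condition $g(p-z)\ge0$, for $p\in C$, into a single comparison. Two more comparisons put the abscissa of $p-z$ in $I$, and a fourth makes its ordinate negative. Lemma 1 now handles the pairs with $p\in C$. The pairs with $p\notin C$ and $z\in C$ are treated symmetrically. ∎

**Algorithm 1.** The procedure $\mathrm{Cap}(I,S')$ partitions the $I$-pairs in $S'$. It is first called on $(I_0,S)$.

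1. Apply Lemma 2 and output its bicliques. Call the matched set $S_I$ the set of *survivors*. Stop if it is empty.
2. Choose an active pair in $S_I$, of slope $\lambda$, such that at most $3/4$ of the active pairs in $S_I$ have smaller slope and at most $3/4$ have larger slope.
3. Use a support query to find $c\in I$ with $\phi'_-(c)\le\lambda\le\phi'_+(c)$.
4. Use Lemma 1 to output the $I$-pairs in $S_I$ for which $p-z$ has abscissa $c$.
5. Call $\mathrm{Cap}(I',S_I)$ for both components $I'$ of $I\setminus\{c\}$.

Each $I_0$-pair is output exactly once. Step 2 is carried out as in randomized slope selection (Matoušek 1991). Merge sort counts inversions and samples one uniformly, and a random active pair qualifies with probability at least $1/2$. We repeat until one qualifies.

The number of active pairs shrinks by a factor of at least $4/3$ in each call, so the recursion has depth $O(\log N)$. The output size and the expected time are both

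$$O\Big(\big(N+\textstyle\sum_I|S_I|\big)\log^4N\Big),\tag{4}$$

where the sum runs over all calls. It remains to bound this sum.

### 3.5. Assigning scales to points

The differences among $N$ points can have many ratios. The next lemma shows that each point needs to account for only a few orders of magnitude of their logarithms. Its proof applies a one-dimensional form of semi-separated pair decomposition (Varadarajan 1998) twice.

**Lemma 3.** *Let each element of $T\subseteq S$ carry two real coordinates. Call a nonzero absolute difference between two elements in one coordinate a gap. Each element can be given $O(\log^2N)$ real labels with the following property. Whenever two gaps have ratio $2^r$ with $r\ge2$, one of the at most four elements defining them has a label in $[r/4,2r]$.*

*Proof.* Given a list of $m$ reals, split it into halves at a median $\mu$, give each entry $w$ the *tag* $|w-\mu|$, and recurse on both halves. Each entry receives $O(\log m)$ tags. At the split that separates $w$ from $w'$, we have $|w-w'|=|w-\mu|+|w'-\mu|$. So one of the two has a tag between $|w-w'|/2$ and $|w-w'|$.

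Apply this to each coordinate. Then apply it to the list of the logarithms of all positive tags. The labels of an element are the second-round tags of its first-round tags.

Two gaps of ratio $2^r$ yield two first-round tags whose logarithms differ by between $r-1$ and $r+1$. One of these has a second-round tag in $[(r-1)/2,r+1]\subseteq[r/4,2r]$. ∎

### 3.6. An entropy bound on the tree of corners

The *corner tree* is used only in the analysis. Its nodes are open intervals, and its root is $I_0$. If a node $U$ contains a corner, let $c(U)$ be the one with the largest jump, and call that jump $\delta(U)$. The children of $U$ are the left and right components $U_0,U_1$ of $U\setminus\{c(U)\}$. If $U$ contains no corner, it is a leaf and $\delta(U)=0$.

Put

$$\eta=\frac{\gamma-1}{2(\gamma+1)},\qquad\text{so that}\quad 0<\eta\le\tfrac16\quad\text{and}\quad\gamma(1-2\eta)=1+2\eta.$$

Let $\widehat W(U)$ be the closed $\delta(U)^{1-2\eta}$-neighborhood of $W(U)$. By (2) and (3),

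$$|\widehat W(U_b)|\le4\,\delta(U_b)^{1-2\eta}\le4\,\delta(U)^{1+2\eta},\qquad b=0,1.\tag{5}$$

Let $G_U$ be the graph on $S$ whose edges are the pairs with slope in $\widehat W(U)$.

We measure these graphs by the graph entropy of Körner (1973), without normalization:

$$\Phi(G)=\min\sum_v\log\frac1{\Pr[v\in\mathbf J]}.$$

The minimum is over random independent sets $\mathbf J$ of $G$. For graphs with at most $N$ vertices, we need three standard facts.

- **(E1)** Adding edges does not decrease $\Phi$. A uniformly random vertex shows that $\Phi(G)\le N\log N$. Also, $\Phi(G)$ is at least the number of vertices covered by any matching, because the probabilities at the two ends of an edge sum to at most 1.
- **(E2)** Deleting a vertex $v$ lowers $\Phi$ by an amount between $0$ and $\log(eN)$. For the upper bound, take an optimal $\mathbf J$ for $G-v$ and replace it by $\{v\}$ with probability $1/N$.
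- **(E3)** $\Phi$ is additive over disjoint unions. Suppose instead that graphs $G_i$ with $m_i$ vertices are joined by all edges between them, and let $m=\sum_i m_i$. Then $\Phi=\sum_i\big(\Phi(G_i)+m_i\log(m/m_i)\big)$. Indeed, an independent set lies in one part, and it is optimal to choose part $i$ with probability $m_i/m$.

**Lemma 4.** *There are sets $D_U\subseteq S$, one for each internal node, such that $\sum_U|D_U|=O(N\log^2N)$ and*

$$\Phi(G_{U_0})+\Phi(G_{U_1})\le\Phi(G_U)+2|D_U|\log(eN).\tag{6}$$

*Proof.* **Step 1: the exceptional sets.** Label $S$ by Lemma 3, using the coordinates $x$ and $y$. For an internal node $U$, write $\delta=\delta(U)$ and $a=\log(1/\delta)$. If $\delta^\eta>1/(20N)$, put $D_U=S$. Otherwise let $D_U$ consist of the points with a label in $[\eta a/4,6a]$.

The values of $a$ at different nodes are at least 3 and differ by a factor of at least $\gamma$. So the first case occurs $O(\log N)$ times, and in the second case each label serves $O(1)$ nodes. This proves the bound on $\sum_U|D_U|$.

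In the first case, (6) follows from (E1). So assume that

$$N\delta^\eta\le1/20,\tag{7}$$

and put $T=S\setminus D_U$. By (E2), it is enough to show

$$\Phi(G_{U_0}[T])+\Phi(G_{U_1}[T])\le\Phi(G_U[T]).\tag{8}$$

**Step 2: clusters.** In this proof, $\|\cdot\|$ denotes the maximum norm. By (7) we have $\eta a\ge2$. Lemma 3 then shows that no ratio of two nonzero distances in $T$ lies in $[\delta^{-\eta},\delta^{-3}]$.

Since $2\eta<3$, differing by a factor less than $\delta^{-\eta}$ is an equivalence relation on these distances. Let $r_1<r_2<\cdots$ be the largest distances in the classes, and put $r_0=0$. Every distance in $(r_{i-1},r_i]$ exceeds both $\delta^\eta r_i$ and $\delta^{-3}r_{i-1}$.

Since $\delta^{-3}>2$, being at distance at most $r_i$ is an equivalence relation on $T$. Call its classes *$i$-clusters*. The $(i-1)$-clusters inside an $i$-cluster are its *parts*.

Fix an $i$-cluster with $i\ge1$. For $b=0,1$, define a graph $\Gamma_b$ on its parts by joining two parts when an edge of $G_{U_b}$ runs between them. Put $\Gamma=\Gamma_0\cup\Gamma_1$. We claim:

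- **(a)** If $p$ and $q$ lie in different parts that are connected in $\Gamma$, then $pq$ is an edge of $G_U$.
- **(b)** No two different parts are connected both in $\Gamma_0$ and in $\Gamma_1$.

Let $\lambda_0=\phi'_-(c(U))$ and $\lambda_1=\phi'_+(c(U))$. Then $\lambda_b\in W(U_b)$ and $\lambda_1-\lambda_0=\delta$. A simple path in $\Gamma$ gives a walk from $p$ to $q$ with at most $N$ steps between parts and at most $N$ steps within parts.

A step within a part changes each $f_{\lambda_b}$ by at most $2r_{i-1}\le2\delta^3r_i$. By (5), a step along an edge of $G_{U_b}$ changes $f_{\lambda_b}$ by at most $4\delta^{1+2\eta}r_i$, and it changes $f_{\lambda_0}$ by at most $5\delta r_i$. Using $\|p-q\|>\delta^\eta r_i$ and (7), we get

$$|f_{\lambda_0}(p-q)|\le7N\delta r_i\le\delta^{1-2\eta}\|p-q\|.$$

Write $p-q=(\Delta x,\Delta y)$. Since $\delta^{1-2\eta}\le1/4$ and $|\lambda_0|\le1/2$, this forces $|\Delta y|\le\frac34\|p-q\|$. Hence $\|p-q\|=|\Delta x|$. The slope of the pair is therefore within $\delta^{1-2\eta}$ of $\lambda_0$, which proves (a).

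If the path lies in $\Gamma_b$, the same estimates give

$$|f_{\lambda_b}(p-q)|\le6N\delta^{1+2\eta}r_i\le0.3\,\delta\,|\Delta x|.$$

This cannot hold for both values of $b$, because $f_{\lambda_0}(p-q)-f_{\lambda_1}(p-q)=\delta\,\Delta x$. This proves (b).

**Step 3: comparing entropies.** We define graphs $H_0,H_1,H$ on $T$. Two points at different locations lie in different parts of exactly one cluster. Join them in $H_0$, $H_1$ or $H$ if those parts are connected in $\Gamma_0$, $\Gamma_1$ or $\Gamma$, respectively. Then $G_{U_b}[T]\subseteq H_b$ by definition, and $H\subseteq G_U[T]$ by (a). So (8) follows once we show that $\Phi(H_0)+\Phi(H_1)\le\Phi(H)$.

For a part $\alpha$, let $\kappa_0(\alpha)$, $\kappa_1(\alpha)$ and $\kappa(\alpha)$ be the unions of the parts in its component of $\Gamma_0$, $\Gamma_1$ and $\Gamma$. Applying (E3) from the smallest clusters upward gives

$$\Phi(H)=\sum_{\text{clusters}}\ \sum_{\text{parts }\alpha}|\alpha|\log\frac{|\kappa(\alpha)|}{|\alpha|}.$$

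The same formula holds for $H_b$ with $\kappa_b$ in place of $\kappa$. By Jensen's inequality, the contribution of one component $\kappa$ to $\Phi(H_0)+\Phi(H_1)-\Phi(H)$ is

$$\sum_{\alpha\subseteq\kappa}|\alpha|\log\frac{|\kappa_0(\alpha)|\,|\kappa_1(\alpha)|}{|\alpha|\,|\kappa|}\ \le\ |\kappa|\log\sum_{\alpha\subseteq\kappa}\frac{|\kappa_0(\alpha)|\,|\kappa_1(\alpha)|}{|\kappa|^2}.$$

The components of $\Gamma_0$ partition $\kappa$, and so do those of $\Gamma_1$. By (b), the map $\alpha\mapsto(\kappa_0(\alpha),\kappa_1(\alpha))$ is injective. The last sum is therefore at most 1, and the contribution is at most 0. ∎

Now take any finite family $\mathcal U$ of pairwise disjoint nodes, and sum (6) over all their proper ancestors. The sum telescopes, and (E1) bounds the term at the root. We obtain

$$\sum_{U\in\mathcal U}\Phi(G_U)=O(N\log^3N).\tag{9}$$

### 3.7. Counting the survivors

Inequality (9) controls branching in the corner tree. The tree may also contain long paths, and for these we use Lemma 3 again.

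**Lemma 5.** $\sum_I|S_I|=O(N\log^8N)$.

*Proof.* Fix a depth of the recursion, and let $\mathcal I$ be the family of intervals at that depth with $S_I\ne\emptyset$. These intervals are disjoint. Each has an active pair, and no pair is active for two of them, so $|\mathcal I|\le N^2$.

By (3), each $I\in\mathcal I$ contains a corner. Descend from the root of the corner tree through nodes containing $I$, and stop at the first node $U$ with $c(U)\in I$. Call it $U(I)$. The descent stops because only finitely many jumps exceed a given one. Different intervals in $\mathcal I$ give different nodes.

The nodes $U(I)$ and their ancestors form a finite tree with at most $N^2$ leaves. Remove this tree in rounds. In each round, remove for every leaf the maximal path that ends there and contains no node with two remaining children. The number of leaves at least halves, so there are $O(\log N)$ rounds. The top nodes of the paths removed in one round are disjoint. Writing $U^*$ for the top of a path, (9) gives

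$$\sum_{\text{paths}}\Phi(G_{U^*})=O(N\log^4N).\tag{10}$$

Fix one path. Let $T$ be the union of the sets $S_I$ over all recursion intervals $I\subseteq U^*$, at any depth. Survivor sets shrink down the recursion, so only the maximal such intervals matter. There are $O(\log N)$ of them, since each is either $I_0$ or a child of a recursion interval that contains an endpoint of $U^*$. Each of their survivor sets is perfectly matched in $G_{U^*}$. By (E1),

$$|T|=O(\log N)\,\Phi(G_{U^*}).\tag{11}$$

Consider the intervals $I\in\mathcal I$ with $U(I)$ on this path, if there are any. Let $I^*$ be the one whose node is lowest. Put $c^*=c(U(I^*))$ and $\lambda^*=\phi'_+(c^*)$. We treat the intervals to the left of $I^*$. Those to its right are symmetric.

List them from top to bottom as $I_1,\dots,I_{m-1}$, and put $I_m=I^*$. Write $c_j=c(U(I_j))$ and $\delta(U(I_j))=2^{-a_j}$. Every node $U(I_j)$ contains $c^*$, so $c_1<\dots<c_m=c^*$. For $j<m$, the interval $I_j$ contains $c_j$ but not $c_{j+1}$, so it lies to the left of $c_{j+1}$. Together with (3), this gives

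$$2^{-a_{j+1}}\le\lambda^*-\lambda\le2\cdot2^{-a_j}\qquad\text{for all }\lambda\in W(I_j).$$

Label $T$ by Lemma 3, now using the coordinates $x$ and $f_{\lambda^*}$. The two gaps of a matched pair of slope $\lambda$ in $S_{I_j}$ have ratio $1/(\lambda^*-\lambda)$. The logarithm of this ratio lies in $[a_j-1,a_{j+1}]$, and $a_j\ge3$. So one member of the pair has a label in $[a_j/6,\,2a_{j+1}]$. Charge the pair to that label.

Since $a_{j+1}\ge\gamma a_j$, a label lies in $O(1)$ of these intervals. It is charged at most once for each $j$, because the matched pairs are disjoint. Therefore

$$\sum_{j\le m}|S_{I_j}|=O(|T|\log^2N).$$

By (10) and (11), $\sum_{I\in\mathcal I}|S_I|=O(N\log^7N)$. Summing over the $O(\log N)$ depths completes the proof. ∎

### 3.8. Summary of time and space complexity

By (4) and Lemma 5, each cap has a biclique partition of total size $O(N\log^{12}N)$. It is found within the same bound on expected time and on space. There are $O(1)$ caps, one polygon, and $\lceil s/n\rceil$ batches. The existence of the partition does not depend on the cost of the queries to $B$. This proves Theorem 1. ∎

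## 4. Lower bounds

This section proves Theorem 2. Write the lower boundary of $B$ as $v=\psi(u)$. Call $\lambda$ a *regular slope* if $\psi'(u)=\lambda$ at some interior point $u$ where $\psi$ is differentiable.

### 4.1. From incidences to schemes

The next lemma combines two known arguments. The subtraction-free bound is the halfplane argument of Cardinal and Yuditsky (2025, Lemma 26). The general bound is a trace estimate in the manner of Chazelle and Lvov (2001).

**Lemma 6.** *Suppose that $n$ distinct points and $m$ distinct lines with regular slopes have $E$ incidences, and that no point or line has more than $Q$. Then there is an input with $n$ training points and $2m$ testing points on which every scheme costs at least $E/\sqrt Q$, and every subtraction-free scheme costs at least $E/2$.*

*Proof.* Replace each line by two parallel copies, one slightly below it and one slightly above it. Choose them so that the closed strip between them contains only the points of the line. For a copy $y=\lambda x+c$, choose $u$ with $\psi'(u)=\lambda$, and take the testing point $z=(-u,\rho c-\psi(u))$. For each given point $p=(x,y)$, take the training point $\rho p$. Then

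$$\rho p-z=\big(u+\rho x,\ \psi(u)+\rho(y-c)\big).$$

Since $\psi(u+\rho x)=\psi(u)+\rho\lambda x+o(\rho)$, for small $\rho>0$ this vector lies in $B$ exactly when $y>\lambda x+c$. Thus $M$ consists of two blocks. One records which points lie on or above each line, and the other records which lie strictly above. Their difference is the incidence matrix $J$.

Let $M=AV$ be a scheme, and let $A_1,A_2$ be the corresponding blocks of $A$. The singular values $\sigma_i$ of $J=(A_1-A_2)V$ satisfy

$$\sum_i\sigma_i\le\sqrt2\,\|A\|_F\|V\|_F\le\text{cost}/\sqrt2.$$

We have $\sum_i\sigma_i^2=E$. Two lines share at most one point, so $\sum_i\sigma_i^4=\|JJ^\top\|_F^2\le2QE$. Hölder's inequality gives $\sum_i\sigma_i\ge E^{3/2}/(2QE)^{1/2}$. This proves the first bound.

In a subtraction-free scheme, each stored sum determines two sets: the points $P'$ that it involves, and the lines $L'$ whose "on or above" rows use it. Every point of $P'$ lies on or above every line of $L'$. Every incidence occurs in some such pair of sets.

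Within one pair, charge to each point its incidences of largest and smallest slope. Any other line of $L'$ through that point contains no further point of $P'$, since such a point would lie below one of the two extreme lines. The pair therefore contains at most $2|P'|+|L'|$ incidences. Summing over the stored sums proves the second bound. ∎

### 4.2. Turning outside the corners

Suppose that (A1) fails. Then the regular slopes have positive Lebesgue measure. By the Lebesgue density theorem, for every $q$ they contain a progression $\alpha+\beta j$, $1\le j\le q$, with $\beta>0$.

We use the grid of Elekes (2002). Write $[q]=\{1,\dots,q\}$. Take the points of $[q]\times[2q^2]$ and the lines $y=jx+c$ with $j\in[q]$ and $c\in[q^2]$. The map $(x,y)\mapsto(x,\alpha x+\beta y)$ makes all the slopes regular. Lemma 6 applies with $n=2q^3$, $m=q^3$, $E=q^4$ and $Q=q$. This proves part 1 of Theorem 2.

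### 4.3. Slower decay of the angles

**The window.** Choose $1\le b_1<b_2<\cdots$ with $b_{t+1}\ge\gamma_t(b_t+2)$, so that the sequence contains arbitrarily long arithmetic progressions. To insert one of length $Q$, wait until $\gamma_t\le1+1/(2Q)$, and continue with $b,2b,\dots,Qb$ for a sufficiently large $b$. Put $\lambda_t=2^{-b_t}$ and

$$B=\sum_{t\ge1}2^{-t}\big[-(1,\lambda_t),\,(1,\lambda_t)\big].$$

This window has sides of slopes $\lambda_t$. Its angles are $\theta_1=\pi-\arctan\lambda_1$ and

$$\theta_{t+1}=\arctan\lambda_t-\arctan\lambda_{t+1}\in[\lambda_t/4,\lambda_t].$$

They sum to $\pi$, and

$$\theta_{t+2}\le\lambda_{t+1}\le(\lambda_t/4)^{\gamma_t}\le\theta_{t+1}^{\gamma_{t+1}}.$$

So $B$ meets the conditions in part 2. Its regular slopes contain arbitrarily long geometric progressions.

**The input.** Fix $r\ge1$, and put $Q=2^r$ and $R=4rQ$. Take a geometric progression of $Q$ regular slopes with ratio $\tau^2$, where $0<\tau<1$. Choose reals $w_1,\dots,w_r$ that are linearly independent over $\mathbb Q(\tau)$. Define $n=R^r$ distinct points

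$$p_a=\sum_{l=1}^r w_l\,(\tau^{-a_l},\tau^{a_l}),\qquad a\in[R]^r.$$

Let $j$ be one of the $Q$ odd numbers $R+1,R+3,\dots,R+2Q-1$. At $p_a$, the functional $y+\tau^jx$ equals

$$\sum_l w_l\,(\tau^{a_l}+\tau^{j-a_l}).$$

So $p_a$ and $p_{a'}$ lie on a common line of slope $-\tau^j$ exactly when $a'_l\in\{a_l,\,j-a_l\}$ for every $l$. The two choices differ because $j$ is odd.

If every $a_l$ is at least $2Q$, then both choices lie in $[R]$, and the line through $p_a$ contains exactly $2^r=Q$ points. At least $(R-2Q)^r\ge n/2$ points have this property. Take the lines through these points for all $Q$ values of $j$. There are at most $n/Q$ lines for each $j$, so $m\le n$. Also $E\ge Qn/2$, and no point or line has more than $Q$ incidences.

Multiplying the $y$-coordinate by a suitable nonzero constant turns the slopes $-\tau^j$ into the chosen regular slopes. Lemma 6 then gives the lower bounds $n\sqrt Q/2$ and $nQ/4$. Finally, $\log n=r(r+\log4r)$, so $Q=2^{(1-o(1))\sqrt{\log n}}$. This proves part 2. ∎

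## 5. Discussion

**Interpretation.** Theorem 1 concerns exact computation on arbitrary real inputs. We have not optimized the exponent 12, and we do not propose the norm (1) as a practical substitute for a polygon. The algorithm treats the testing points as a batch. It also needs a common bandwidth, because Lemma 2 orders testing points in the same way as training points.

**Extent of the sharpness.** Theorem 2 concerns two-layer schemes with bounded coefficients, not all algorithms. Within that model, (A1) is necessary for each individual window. Condition (A2) is sharp as a decay rate, but we do not claim that every window violating it is hard. For example, we leave open the case in which the angles come in comparable pairs with doubly exponential decay between the pairs. Lemma 4 uses the fact that the slopes split in only two at each scale.

**Higher dimensions.** Products of intervals and of windows from Theorem 1 also admit near-linear computation. One partitions the pairs for the first factor, then treats the next factor inside each biclique, and so on. Such products are not strictly convex. Whether a strictly convex example exists for $d\ge3$ remains open.

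## 6. Conclusion

Flat sides are not necessary for exact local polynomial regression at near-linear cost. In the plane, it is enough that the window turns only at corners and that its angles eventually satisfy $\theta_{t+1}\le\theta_t^\gamma$ for some $\gamma>1$. This includes a dense family of strictly convex windows. For partial-sum schemes with bounded coefficients, any turning outside the corners forces a polynomial loss, and allowing $\gamma$ to decrease to 1 can force a superpolylogarithmic loss.
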